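# Mode-Averaged Comparison of Multioutput Feedforward Neural Networks: How Often Is a Useless Neuron Selected?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rossi and Vila compare neural networks by the leave-one-out logarithmic score of a Student mixture. The mixture has one component for each local maximum of the likelihood, weighted essentially by its squared likelihood. This paper determines how often that criterion accepts a useless neuron. With the exponent 2 replaced by an arbitrary $\beta$, the large-sample law of the criterion is derived first. The domain of the neuron's weights is then allowed to grow. For every $\beta>1/2$ the acceptance probability tends to a limit that depends on $\beta$ alone. It equals $1-\beta$ for $\beta\le1$, and a Poisson–Dirichlet tail probability for $\beta>1$. For the original criterion it is about 0.31, whatever the number of outputs, and the neuron is accepted precisely on the samples where it harms prediction most. The limit vanishes only at $\beta=1$, that is, when the original weights are replaced by their square roots.**

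***Index Terms*— Feedforward neural network, expected utility criterion, likelihood multi-modality, cross-validation, Kac–Rice formula, Poisson–Dirichlet distribution.**

## I. Introduction

Leave-one-out cross-validation (CV) tends to keep useless parameters. In regular models it is asymptotically equivalent to AIC [17], and is therefore inconsistent [16]: it accepts $q$ useless parameters with limiting probability $P(\chi^2_q>2q)$. This defect is one motivation for the expected utility criterion of Rossi and Vila [14].

Their criterion has two unusual features. Its predictive density is an average over all the local maxima, or *modes*, of the likelihood. Moreover, their conjugate prior is fitted to the data, so the likelihood enters the weights squared, as in posterior Bayes factors [1]. Does this average reject a useless neuron, and does the exponent matter? The convergence results of [14] cannot tell, because the two competing scores differ only at order $1/n$.

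Later theory does not answer the question either. The likelihood ratio of a redundant neuron is governed by the maximum of a Gaussian field [7], but the criterion depends on all its local maxima. The closest result is due to Watanabe [19], who obtained the asymptotics of leave-one-out CV in singular models for every likelihood exponent. It concerns integration against a fixed prior, and gives no selection probability. Here the support of the average itself moves when an observation is deleted. Averages of separately trained networks are now common [8], but we know of no limit law for their CV score in a redundant model.

The present paper derives such a law and computes the resulting selection probability. The law resembles Stein's risk estimate for exponentially weighted linear fits [10], with a curvature term for each mode. For discontinuous estimators, Stein's estimate normally misses a contribution from the jumps [12]. A key step below is an exact identity showing that the creation of modes contributes no such bias to the weighted sum over modes.

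The limit variables are those of the random energy model [6], [15], [5] and of sums of independent exponentials [4]. Poisson limits for high critical values are known for stationary Gaussian fields [9], [3] and for spin glasses [18], and mean numbers of critical points of chi fields are studied in [11]. We need a nonstationary field, modes of every height and unbounded curvature terms, so the required estimates are proved here.

Section II sets up the models and Section III the criterion. Section IV gives its limit law and Section V the selection probability. Section VI checks the assumptions for logistic and radial neurons. Appendix I collects the tools and Appendix II contains the proofs.

## II. Multi-output modeling framework

Consider the two models

$$M^0:\ y=B\psi(x)+\varepsilon,\qquad M^1:\ y=B\psi(x)+a\,\phi(x,t)+\varepsilon,\tag{1}$$

where $y,a\in\mathbb R^d$ and $\varepsilon\sim N_d(0,\Sigma)$ is independent of $x$. The vector $\psi$ may contain the constant 1, inputs, and hidden units with fixed inner weights. The additional neuron $\phi$ has inner weights $t$ in an open box $T\subset\mathbb R^D$, $D\ge1$, with integer side lengths. The parameters $B,a,t,\Sigma$ are all estimated. The data set $Z_n$ consists of $n$ i.i.d. pairs from $M^0$.

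We use the following notation:

- $V$ is the volume of $T$, and $q=d+D$ is the number of additional parameters.
- $e(\cdot,t)$ is the residual of $\phi(\cdot,t)$ after projection on the components of $\psi$ in $L^2(P_x)$. It is assumed nonzero on $\bar T$ and is scaled to norm one.
- $r(s,t)=\langle e(\cdot,s),e(\cdot,t)\rangle$, and $G(t)$ is the Gram matrix of the first $t$-derivatives of $e$.
- A prime denotes transposition, and $\Rightarrow$ denotes convergence in law.

The components of $\psi$ are bounded and linearly independent. The function $\phi$ is $C^\infty$ in $t\in\bar T$, with each derivative bounded in $(x,t)$.

We study families of such problems in which $V\to\infty$ with $d,D$ fixed. Let $\mathcal H$ denote the following assumptions, whose constants do not depend on $V$.

- **H1.** $\|\partial^\alpha_t e(\cdot,t)\|\le C_\alpha$ for every multi-index $\alpha$.
- **H2.** The Gram matrix of $\{\partial_t^\alpha e(\cdot,t):|\alpha|\le2\}$ is at least $I/C$. For each $\epsilon>0$, $|r(s,t)|\le1-1/C_\epsilon$ when $|s-t|\ge\epsilon$.
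- **H3.** $|\partial_s^{\alpha_1}\partial_t^{\alpha_2}r(s,t)|\le C(e^{-|s-t|/C}+V^{-1})$ for $|\alpha_1|,|\alpha_2|\le2$.

Thus $V$ measures the number of nearly orthogonal neurons available.

## III. The mode-averaged utility criterion

Index the modes by $c$. Since $T$ is open, they are stationary points. Let $\hat f_c$ be the fitted network, $v_c$ its matrix of residual sums of squares and products, and $\hat\Lambda_c=nv_c^{-1}$. For $\beta\ge0$ put

$$\hat p(y|x,Z_n)=\frac{\sum_cK_c^{\beta/2}\,\mathrm{St}_d\big(y\,|\,\hat f_c(x),\frac{n+1}n\hat\Lambda_c,2n+2\big)}{\sum_cK_c^{\beta/2}},\qquad K_c=|v_c|^{-n-(d+1)/2}.\tag{2}$$

The Student density in (2) is proportional to

$$|\hat\Lambda_c|^{1/2}\Big(1+\frac1{2n}\|y-\hat f_c(x)\|^2_{\hat\Lambda_c}\Big)^{-n-1-d/2}.$$

For $\beta=2$, (2) is the predictive density (30)–(31) of [14], with every mode included. Model $M^0$ has a single mode. If $M^1$ has none, or infinitely many, we give it the predictive density of $M^0$.

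The criterion is

$$\widehat U_j=\frac1n\sum_{i=1}^n\log\hat p\big(y_i\,|\,M^j,x_i,Z_{n-1}(i)\big),$$

where modes and weights are recomputed on the sample $Z_{n-1}(i)$ without observation $i$. The useless neuron is selected when

$$\Delta_n=n(\widehat U_1-\widehat U_0)>0.$$

Let $\hat y_j(x)$ be the mean of (2) under $M^j$. The loss of accuracy caused by the neuron is

$$\Gamma_n=n\int\Big(\|\hat y_1-B\psi\|^2_{\Sigma^{-1}}-\|\hat y_0-B\psi\|^2_{\Sigma^{-1}}\Big)dP_x.$$

## IV. The limit law of the criterion

Let $\xi:\bar T\to\mathbb R^d$ have independent centered Gaussian components with covariance $r$, and put $F=|\xi|^2/2$. At a local maximum $t_c\in T$ of $F$, write

$$\xi_c=\xi(t_c),\qquad z_c=|\xi_c|,\qquad H_c=-\nabla^2F(t_c),$$

and let $J_c$ be the $d\times D$ Jacobian of $\xi$. Define

$$\delta_c=d+\operatorname{tr}\big[H_c^{-1}\big(z_c^2G(t_c)+J_c'J_c\big)\big],\qquad w_c=\frac{e^{\beta z_c^2/2}}{\sum_be^{\beta z_b^2/2}},$$

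$$\Gamma=\sum_{b,c}w_bw_c\,\xi_b'\xi_c\,r(t_b,t_c).$$

The quantity $\delta_c$ is the effective number of parameters of mode $c$. Empty sums are zero.

**Theorem 1.** *Fix $T$ and $\beta\ge0$, and assume $\mathcal H$. Almost surely $F$ has finitely many local maxima in $T$, all nondegenerate. As $n\to\infty$, $(\Delta_n,\Gamma_n)\Rightarrow(\Delta,\Gamma)$, where*

$$\Delta=\sum_cw_c\big[(1-\beta)z_c^2-\delta_c\big]+\Big(\beta-\frac12\Big)\Gamma.\tag{3}$$

With a single mode, (3) reduces to the AIC-like expression $z^2/2-\delta$.

## V. The probability of selecting the useless neuron

Let $\tau_1<\tau_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Define

$$Q_\beta=\frac{\sum_j\tau_j^{-2\beta}}{\big(\sum_j\tau_j^{-\beta}\big)^2}\quad(\beta>1),\qquad X_\beta=\lim_{s\to\infty}\Big(\sum_{\tau_j<s}\tau_j^{-\beta}-\frac{s^{1-\beta}}{1-\beta}\Big)\quad\big(\tfrac12<\beta<1\big).$$

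The variable $Q_\beta$ is the sum of squares of Poisson–Dirichlet $\mathrm{PD}(1/\beta,0)$ weights. The variable $X_\beta$ is centered and stable, with index $1/\beta$ and skewness one.

**Theorem 2.** *Assume $\mathcal H$ and let $V\to\infty$.*

*(i) If $\beta>1$, then*

$$\frac{(\Delta,\Gamma)}{2\log V}\Rightarrow\Big(\big(\beta-\tfrac12\big)Q_\beta-(\beta-1),\ Q_\beta\Big).$$

*(ii) If $\beta=1$, then $(\Delta,\Gamma)\to(-q,0)$ in probability.*

*(iii) If $1/2<\beta<1$, then $\Gamma\to0$ in probability and $\Delta/s_V\Rightarrow X_\beta$, for constants $s_V=V^{\beta-1+o(1)}$.*

**Corollary 1.** *Under $\mathcal H$, for $\beta>1/2$,*

$$\lim_{V\to\infty}\limsup_{n\to\infty}\big|P(\widehat U_1>\widehat U_0)-\mathcal P(\beta)\big|=0,$$

*where*

$$\mathcal P(\beta)=\begin{cases}1-\beta,&1/2<\beta\le1,\\[2pt] P\Big(Q_\beta>\dfrac{2\beta-2}{2\beta-1}\Big),&\beta>1.\end{cases}$$

*This limit is zero only for $\beta=1$. For the criterion of [14],*

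$$0.309<\mathcal P(2)<0.312.$$

*Remark:* The regular-model probability $P(\chi_q^2>2q)$ is 0.135 for $q=2$ and tends to zero as $q$ grows. In contrast, $\mathcal P(2)$ does not depend on $q$.

*Remark:* For $\beta=2$ the limit of $\Delta/\log V$ is $3Q_2-2$, and that of $\Gamma/\log V$ is $2Q_2$. The apparent benefit of the neuron is therefore an increasing function of the harm it does. When one spurious mode carries most of the weight, little noise is averaged out. Deleting an observation then hardly changes the weights, so the criterion takes the fit to be reliable.

## VI. Case studies

### A. A logistic neuron with free slope and threshold

Let $x$ be standard exponential, $\psi=1$, and $\phi(x,t)=\sigma(t_1(x-t_2))$ with $\sigma$ logistic. Take $T=(1,2)\times(0,V)$. The two models are networks with zero and one hidden neuron.

Multiplication by $e^{-x/2}$ maps $L^2(P_x)$ isometrically onto $L^2(0,\infty)$. Up to a scalar factor, the neuron becomes

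$$k_t(x)=\sigma(t_1(x-t_2))\,e^{-(x-t_2)/2}.$$

All $t$-derivatives of $k_t$ are $O(e^{-|x-t_2|/4})$, and their inner products with $e^{-x/2}$ are $O(e^{-t_2/4})$.

The Gram matrix of $e^{-x/2}$ and the derivatives of order at most two extends continuously to the compact set $[1,2]\times[0,\infty]$. It is invertible there, because

$$1,\quad\sigma,\quad\dot\sigma,\quad y\dot\sigma,\quad\ddot\sigma,\quad y\ddot\sigma,\quad y^2\ddot\sigma$$

are linearly independent functions of $y$, as the orders of their complex poles show. This gives H1, H3 and the first part of H2.

Two distinct neurons have different pole sets, so they and the constant are linearly independent. The same compactness argument, with H3 for large $|s-t|$, gives the rest of H2.

### B. A radial neuron with several inputs

Let $x$ be uniform on $[0,1]^D$, let $\psi$ be fixed, and take $\phi(x,t)=\exp(-|Rx-t|^2/2)$ on $T=(0,R)^D$.

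Pass isometrically to $L^2(T)$. An orthonormalized $\psi$ then has supremum norm $O(V^{-1/2})$. Projecting it out changes inner products of derivatives of $e^{-|y-t|^2/2}$ by $O(1/V)$.

Lower bounds on Gram matrices follow by restricting the integrals to a unit cube containing $t$. On that cube the derivatives of a Gaussian are linearly independent, as are two distinct translates. Compactness and Gaussian decay give $\mathcal H$ for large $R$.

## VII. Conclusion

Averaging over modes can remove the tendency of leave-one-out CV to keep a useless neuron. Among exponents above $1/2$, it does so only when each mode is weighted by its likelihood. Replacing $K_c$ by $\sqrt{K_c}$ in [14] lowers the limiting error probability from about 0.31 to zero, at no computational cost.

The results concern one trainable neuron added to fixed features, with $n\to\infty$ before $V\to\infty$. By a diagonal argument they also hold when $V$ grows slowly enough with $n$, but no rate is claimed. The selection probability for $\beta\le1/2$ is not determined here; we conjecture that it is $1/2$.

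## Appendix I. Preliminaries

**Proposition 1** ([2], Theorems 6.2 and 6.4, Propositions 6.5 and 6.11). *Let $Y$ be a smooth Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^m$, with each $Y(\theta)$ nondegenerate. If $m>k$, it has almost surely no zero. If $m=k$, its zeros are almost surely nondegenerate, and*

$$E\sum_{Y(\theta)=0}g_\theta=\int E\big[g_\theta\,|\det\nabla Y(\theta)|\ \big|\ Y(\theta)=0\big]\,p_{Y(\theta)}(0)\,d\theta.$$

*Here $g_\theta\ge0$ is a function of $\theta$ and of the value at $\theta$ of a continuous field that is jointly Gaussian with $Y$.*

The formula extends from continuous to measurable $g$, since both sides define measures.

**Proposition 2** ([13], [21]). *(i) A size-biased pick from $\mathrm{PD}(1/2,0)$ has the $\mathrm{Beta}(1/2,1/2)$ law. The remaining weights, once normalized, are independent of it and have law $\mathrm{PD}(1/2,1/2)$. Their sum of squares $\tilde Q$ has mean $1/3$.*

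*(ii) A centered stable variable with index $\alpha\in(1,2)$ and skewness one has a density, and is positive with probability $1-1/\alpha$.*

The next bound uses Yomdin's method of polynomial approximation [20].

**Proposition 3.** *Let $k\ge2$, $\|F\|_{C^{k+1}}\le b$ on a box, and $0<h\le b$. The critical points with $\nabla^2F\le-hI$ are at least $h/(Cb)$ apart. Each unit cube of the box contains at most $C_k(b/h)^{2D/k}$ of them.*

*Proof:* Take $b=1$. The separation follows by expanding $\nabla F$ to first order between two such points.

Divide the unit cube into cubes of side about $\epsilon h^{2/k}$. On each, the Taylor polynomial $P$ of $\nabla F$ of degree $k-1$ has bounded coefficients and satisfies

$$|P-\nabla F|\le C\epsilon h^2,\qquad\|\nabla P-\nabla^2F\|\le C\epsilon h.$$

For small fixed $\epsilon$, the Newton–Kantorovich theorem gives a nondegenerate zero of $P$ within $C\epsilon h$ of each critical point considered. These zeros are distinct by the separation. By Bézout's theorem there are at most $(k-1)^D$ of them. ∎

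Finally, let $b_k=\|\xi\|_{C^k(\bar T)}$. Assumption H1, Sobolev's inequality on unit cubes and Gaussian concentration give

$$P(b_k>s)\le C_kVe^{-s^2/C_k}.\tag{4}$$

## Appendix II. Proofs

### A. Proof of Theorem 1

**Stability of the modes.** Apply Proposition 1, over $T$ and its faces, to

$$Y(a,t)=\nabla_{a,t}\big(a'\xi(t)-|a|^2/2\big)=\big(\xi(t)-a,\ J(t)'a\big),\qquad a\ne0.\tag{5}$$

At a zero, $a=\xi(t)$, $\nabla F(t)=0$ and $|\det\nabla Y|=|\det\nabla^2F|$. Hence the critical points of $F$ with $\xi\ne0$ are interior and nondegenerate.

By the same proposition, $(\xi,J)$ never vanishes. Therefore $\operatorname{tr}\nabla^2F=\operatorname{tr}J'J>0$ wherever $\xi=0$.

The compact set $\{t\in\bar T:\nabla F=0,\ \nabla^2F\le0\}$ thus consists of finitely many nondegenerate interior maxima. Every sufficiently small $C^2$ perturbation of $F$ has exactly one local maximum near each of them, and no other in $T$.

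**The profile likelihood.** By equivariance, take $B=0$, $\Sigma=I$ and $\phi=e$. For a sample of size $m$, let

$$\rho(x,y)=\hat\Sigma_0^{-1/2}\big(y-\hat B_0\psi(x)\big)$$

be the whitened residual under $M^0$. Let $h(x,t)$ be the residual of the sample regression of $e(\cdot,t)$ on $\psi$, scaled so that $\sum_jh(x_j,t)^2=1$. Put

$$\hat\xi(t)=\sum_j\rho(x_j,y_j)\,h(x_j,t).$$

For fixed $t$, $M^1$ is a multivariate linear model. In whitened coordinates its fitted residual is $\rho-\hat\xi h$, and its fitted covariance is $I-\hat\xi\hat\xi'/m$. The modes are therefore the local maxima of $|\hat\xi|$, and

$$K_c^{\beta/2}\propto\exp\big(\beta|\hat\xi(t_c)|^2/2+O_P(1/m)\big).\tag{6}$$

For the full sample, write $\rho_i=\rho(x_i,y_i)$ and $h_i(t)=h(x_i,t)$. In $C^3$,

$$\hat\xi=n^{-1/2}\sum_i\varepsilon_i\,e(x_i,\cdot)+o_P(1).$$

The central limit theorem in a Sobolev space of high order gives $\hat\xi\Rightarrow\xi$ in $C^3$. The uniform law of large numbers gives, together with derivatives,

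$$\sum_ih_i(s)h_i(t)\,\rho_i\rho_i'\to r(s,t)I_d.\tag{7}$$

For the rest of this proof, $t_c,\xi_c,z_c,J_c,H_c,\delta_c,w_c$ and $\Gamma$ are computed from $\hat\xi$.

**Deleting one observation.** Write $\tilde O(n^{-s})$ for $O_P(n^{-s}\log^Cn)$, uniformly in $i$ and $c$. The leverages are $O_P(1/n)$ and $\max_i|\varepsilon_i|=O_P(\sqrt{\log n})$. The least squares deletion formulas therefore give, in $C^3$,

$$\rho_i^{(i)}=\rho_i+\tilde O(n^{-1}),\qquad h_i^{(i)}=h_i+\tilde O(n^{-3/2}),\qquad\hat\xi^{(i)}=\hat\xi-\rho_ih_i+\tilde O(n^{-1}).$$

By stability, with probability tending to one the modes of every deleted sample correspond bijectively to those of the full sample. Also $\max_c\|H_c^{-1}\|=O_P(1)$. Set

$$\omega_{ic}=h_i(t_c)\,\rho_i'\xi_c,\qquad\gamma_{ic}=(\rho_i'\xi_c)\nabla h_i(t_c)+h_i(t_c)J_c'\rho_i.$$

Expanding the stationarity equation, and then the height, gives

$$t_c^{(i)}=t_c-H_c^{-1}\gamma_{ic}+\tilde O(n^{-1}),\qquad\tfrac12\big(z_c^{(i)}\big)^2=\tfrac12z_c^2-\omega_{ic}+\tilde O(n^{-1}).\tag{8}$$

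Let $\ell_{ic}$ be the log ratio, at observation $i$, of the deleted-sample Student density of mode $c$ to that of $M^0$. Put $\nu=(\hat\xi^{(i)}h_i^{(i)})(t_c^{(i)})$. Expansion of the Student density gives

$$\ell_{ic}=\rho_i'\nu-\frac{|\nu|^2}2+\frac{z_c^2-(\rho_i'\xi_c)^2}{2n}+\tilde O(n^{-3/2}).$$

By (8),

$$\rho_i'\nu=\omega_{ic}-|\rho_i|^2h_i(t_c)^2-\gamma_{ic}'H_c^{-1}\gamma_{ic}+\tilde O(n^{-3/2}).$$

**Summation.** We have exactly $\sum_i\omega_{ic}=z_c^2$, $\sum_ih_i^2=1$ and $\sum_i\rho_i\rho_i'=nI$. Since $\langle e,\nabla e\rangle=0$, (7) gives

$$\sum_i\gamma_{ic}\gamma_{ic}'=z_c^2G(t_c)+J_c'J_c+o_P(1).$$

Hence $\sum_i\ell_{ic}=z_c^2/2-\delta_c+o_P(1)$.

By (6) and (8), the deleted weights satisfy $w_c^{(i)}\propto w_c\exp(-\beta\omega_{ic}+\tilde O(n^{-1}))$. Consequently

$$\log\sum_cw_c^{(i)}e^{\ell_{ic}}=\sum_cw_c\ell_{ic}+\Big(\frac12-\beta\Big)\operatorname{Var}_w(\omega_{i\cdot})+\tilde O(n^{-3/2}).$$

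By (7), $\sum_i\operatorname{Var}_w(\omega_{i\cdot})=\sum_cw_cz_c^2-\Gamma+o_P(1)$. Thus $\Delta_n$ equals (3), evaluated at $\hat\xi$, up to $o_P(1)$.

Finally,

$$\sqrt n(\hat y_1-\hat y_0)=\sum_cw_c\xi_c\,e(\cdot,t_c)+o_P(1).$$

The sum is orthogonal to $\sqrt n\,\hat y_0=O_P(1)$, so $\Gamma_n=\Gamma+o_P(1)$. The continuous mapping theorem completes the proof. ∎

### B. First moments of sums over modes

From now on, modes are those of the limit field, and $V$ is large. Let $j(t)$ be the vector of derivatives of $\xi$ of orders zero to two, and let $\kappa_c=\lambda_{\min}(H_c)$.

A *mark* is a function $g(t,j)$. Put $g_c=g(t_c,j(t_c))$ and $S(g)=\sum_cg_c$. Proposition 1, applied to (5), gives

$$ES(g)=\int_T\int g(t,j)\,p_t(j)\,\mu(dj)\,dt.\tag{9}$$

Here $p_t$ is the density of $j(t)$. The measure $\mu$ integrates over $\xi\in\mathbb R^d$, over $J$ in the subspace $J'\xi=0$, and over the second derivatives. Its weight is $|\xi|^{-D}\det_+H$, where $\det_+H=\det H\cdot1_{\{H>0\}}$.

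Since $H\le-\sum_k\xi_k\nabla^2\xi_k$, this weight is at most $C|j|^D$. By H1 and H2, $p_t(j)\le Ce^{-|j|^2/C}$. For a mark $g$, and for a function $f\ge0$ of the height $z$, define

$$[g]=V\sup_t\int|g|\,p_t\,d\mu,\qquad I_k(f)=V\int_0^\infty f(z)(1+z)^ke^{-z^2/2}dz.$$

Thus $ES(|g|)\le[g]$. Note also that $\delta\ge1$.

**Lemma 1.** *There are constants $c_0,c_1>0$ and a quantity $V_*\asymp V$ such that:*

*(i) $[f\delta]\le CI_{q-1}(f)$, $\ [f|\delta-q|]\le CI_{q-2}(f)$, and $[f\delta^p]\le C_pI_q(f)$ for $1\le p<2$.*

*(ii) $[1_{\{\kappa\le h\}}]\le CVh^{1/2}$ and $[f1_{\{\kappa<c_0z^2\}}]\le CI_{q-1}(fe^{-c_1z^2})$.*

*(iii) For $z\ge1$, the mean density of the heights is $V_*z^{q-1}e^{-z^2/2}(1+O(1/z))$.*

*(iv) For $\beta<1$,*

$$E\sum_ce^{\beta z_c^2/2}\big[(1-\beta)z_c^2-\delta_c\big]=0.\tag{10}$$

*Proof:* By rotation, condition on $\xi(t)=(z,0,\ldots,0)$ and $\nabla\xi_1(t)=0$. Then $\nabla^2\xi_1=-zG+N$, where $N$ is a centered Gaussian symmetric matrix with covariance bounded above and below. The matrix $W=J'J$ is independent of $N$ and is Wishart with $d-1$ degrees of freedom. Neither law depends on $z$.

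Put $\Pi=zG-N-W/z$. Then $H=z\Pi$ and

$$\delta=d+\operatorname{tr}\big[\Pi^{-1}(zG+W/z)\big]=d+z\,\partial_z\log\det\Pi.\tag{11}$$

For marks depending on $(z,\delta,\kappa)$, the inner integral in (9) equals

$$\frac{|\mathbb S^{d-1}|}{(2\pi)^{q/2}\sqrt{\det G}}\int_0^\infty z^{d-1}e^{-z^2/2}\,E\big[g\,{\det}_+\Pi\big]\,dz.\tag{12}$$

Let $\lambda=\lambda_{\min}(\Pi)$ and $\Upsilon=z+\|N\|$. On $\{\Pi>0\}$, both $\Pi$ and $W/z$ lie between $0$ and $zG-N$. Hence

$$\lambda\le C\Upsilon,\qquad\det\Pi\le C\lambda\Upsilon^{D-1},\qquad\delta\le C\Upsilon/\lambda.\tag{13}$$

This gives the first bound in (i).

We can write $N$ as a Gaussian matrix plus an independent normal multiple of $I$, with variance bounded below. So $\lambda$ has a bounded density, and $E[\lambda^{-s};\lambda>0]\le C_s$ for $0\le s<1$. By (13), $\delta^p\det\Pi\le C\Upsilon^{D-1+p}\lambda^{1-p}$. Hölder's inequality gives the third bound.

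By (11),

$$(\delta-q)\det\Pi=(z\partial_z-D)\det\Pi.$$

The leading term $z^D\det G$ cancels on the right, so its expected absolute value is $O(z^{D-1})$ for $z\ge1$. This gives the second bound. For $z\le1$ it follows from the first.

If $0<\kappa\le h$, then (13) gives $\det\Pi\le C(h/z)^{1/2}\Upsilon^{D-1/2}$. This proves the first part of (ii). The tails of $N$ and $W$ give $P(\lambda<c_0z)\le Ce^{-2c_1z^2}$, and the Cauchy–Schwarz inequality proves the second part. It also gives

$$E\,{\det}_+\Pi=z^D\det G+O(z^{D-1}),$$

which proves (iii).

For (iv), fix $N$ and $W$. The matrix $\Pi$ increases with $z$, and its determinant is zero at any $z>0$ where it becomes positive definite. So $\det_+\Pi$ is locally absolutely continuous in $z$. By (11),

$$z^{d-1}e^{-(1-\beta)z^2/2}\big[(1-\beta)z^2-\delta\big]{\det}_+\Pi=-\partial_z\Big(z^de^{-(1-\beta)z^2/2}{\det}_+\Pi\Big).$$

The differentiated function vanishes at $0$ and $\infty$, by (13). Integrating in (12), with Fubini's theorem justified by (i), gives (10). ∎

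### C. Dependence between modes

Call a mode *regular* if $|j|\le\log V$ and $\kappa\ge V^{-8}$. Such a mode has $\delta\le V^9$. By (9) and Lemma 1(ii),

$$E\,\#\{\text{irregular modes}\}\le CV^{-3}.\tag{14}$$

Let $L=\log^2V$. Two modes are *near* if their distance is at most $L$. A tuple is *far* if it has no near pair. Let $\mathcal N$ be the largest number of regular modes in a ball of radius $L$, and let $\mathcal N_{\rm tot}$ be their total number.

**Lemma 2.** *(i) For all $\epsilon,m>0$, $E[\mathcal N_{\rm tot}^m;\ \mathcal N>V^\epsilon]$ decreases faster than any power of $V$.*

*(ii) For marks vanishing at irregular modes,*

$$E\sum_{(c_1,\ldots,c_k)\ \rm far}\ \prod_ig_{i,c_i}=\prod_iES(g_i)+O(L^D/V)\prod_i[g_i].$$

*Proof:* On $\{b_{k+1}\le\log V\}$, Proposition 3 gives $\mathcal N\le C_kL^DV^{17D/k}$. This is at most $V^\epsilon$ if $k$ is chosen large. By (4), the complementary event has probability smaller than any power of $V$. Proposition 3 and (4) also bound every moment of $\mathcal N_{\rm tot}$ by a power of $V$. Cauchy–Schwarz gives (i).

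For (ii), apply Proposition 1 to the field (5) evaluated at $k$ far points. This gives the $k$-fold version of (9), with the joint density of $j(t_1),\ldots,j(t_k)$. By H3 their cross-covariances are $O(1/V)$. When all $|j_i|\le\log V$, H2 then shows that this density is

$$\big(1+O(L/V)\big)\prod_ip_{t_i}(j_i).$$

The tuples that are not far occupy volume $O(L^DV^{k-1})$. Adding them to the product integral proves (ii). ∎

For a mark vanishing at irregular modes, it follows that

$$\operatorname{Var}S(g)\le ES(g^2)+E\sum_{b\ne c\ \rm near}|g_bg_c|+CL^D[g]^2/V.\tag{15}$$

The sum of $|g_bg_c|$ over near pairs, including the diagonal, is at most $\mathcal NS(g^2)$. So if $|g|\le V^{10}$, then for every $\epsilon>0$,

$$\operatorname{Var}S(g)\le V^\epsilon ES(g^2)+CL^D[g]^2/V+o(1).\tag{16}$$

Let $u$ be the large root of $V_*u^{q-2}e^{-u^2/2}=1$, so that $u^2\sim2\log V$. Call a mode *$\eta$-high* if $z\ge(1-\eta)u$, and *flat* if $\kappa<c_0z^2$. By Lemma 1 there is $c_2>0$ such that, for all small $\eta$,

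$$\big[\delta^{3/2}1_{\eta\text{-high}}\big]\le V^{2\eta+o(1)},\qquad E\,\#\{\text{flat }\eta\text{-high modes}\}\le V^{-c_2}.\tag{17}$$

**Lemma 3.** *Fix $k\ge2$ and let $\eta>0$ be small enough. With probability tending to one, no two $\eta$-high modes are near. Moreover, the expected number of $k$-tuples of distinct regular $\eta$-high modes containing a near pair tends to zero.*

*Proof:* Let $\mathcal E$ be the event that two $\eta_0$-high modes are near. By (4) and (17), outside an event of polynomially small probability, $b_3\le Cu$ and no $\eta_0$-high mode is flat. Proposition 3 then separates these modes by a constant $\epsilon_0$ that does not depend on $\eta_0$.

Round their positions to a grid of mesh $u^{-2}$. A near pair yields grid points $s,t$ with

$$\epsilon_0/2\le|s-t|\le2L,\qquad|\xi(s)|,\ |\xi(t)|\ge(1-2\eta_0)u.$$

There are $V^{1+o(1)}$ possible pairs. By H2, $|\xi(s)|^2+|\xi(t)|^2$ is stochastically smaller than $(2-c_3)\chi^2_{2d}$, with $c_3>0$ independent of $\eta_0$. Each pair therefore has probability at most

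$$V^{-2(1-2\eta_0)^2/(2-c_3)+o(1)}.$$

Fixing $\eta_0$ small gives $P(\mathcal E)\le V^{-c_4}$ for some $c_4>0$.

Now let $n_\eta$ count the regular $\eta$-high modes, with $\eta\le\eta_0$. Every $2k$-tuple has a maximal far subtuple, and each remaining entry is near a member of that subtuple. Hence

$$n_\eta^{2k}\le C\mathcal N^{2k}\sum_{m\le2k}\#\{\text{far }m\text{-tuples of these modes}\}.$$

Lemma 2 and (17) give $En_\eta^{2k}\le V^{4k\eta+o(1)}$. By Cauchy–Schwarz,

$$E[n_\eta^k;\mathcal E]\le V^{2k\eta-c_4/2+o(1)},$$

which tends to zero for small $\eta$. ∎

Put $\zeta_c=(z_c^2-u^2)/2$. By Lemma 1, the mean density of the $\zeta_c$ tends to $e^{-\zeta}$. On $\{z\ge1\}$ this density, even when weighted by $\delta$, is at most

$$C(1+\zeta_+)^qe^{-\zeta}.\tag{18}$$

**Lemma 4.** *The point process $\{\zeta_c\}$ converges in law on $(-\infty,\infty]$ to $\{-\log\tau_j\}$. For $s>1$ and $A>0$,*

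$$E\sum_{\zeta_c\le-A}e^{s\zeta_c}\delta_c\le Ce^{-(s-1)A}+o(1).\tag{19}$$

*Consequently $\sum_ce^{s\zeta_c}\Rightarrow\sum_j\tau_j^{-s}$, jointly for finitely many $s>1$.*

*Proof:* Let $\mathcal I$ be a finite union of intervals that is bounded below. By Lemmas 2 and 3, the $k$th factorial moment of the number of regular modes with $\zeta_c\in\mathcal I$ tends to $(\int_{\mathcal I}e^{-\zeta}d\zeta)^k$. Irregular modes are negligible by (14).

These counts are thus asymptotically Poisson, and their means converge. Kallenberg's criterion [9, Appendix] gives convergence of the point process.

Inequality (19) follows from (18), because heights below one contribute $O(Ve^{-su^2/2})=o(1)$. The last assertion follows by truncating at $-A$ and letting $A\to\infty$. ∎

### D. Proof of Theorem 2

Fix a small $\eta$ and write *high* for $\eta$-high. For every $\epsilon>0$, the following hold with probability tending to one: all modes are regular, all heights are at most $2u$, $\mathcal N\le V^\epsilon$, and no two high modes are near.

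Let $\Gamma(\mathcal A)$ be the sum defining $\Gamma$, restricted to a set $\mathcal A$ of modes. Its square root is the $L^2$ norm of $\sum_{\mathcal A}w_c\xi_ce(\cdot,t_c)$, so it is subadditive over disjoint sets. On the event just described, H3 gives

$$\Gamma(\mathcal A)\le V^\epsilon\sum_{\mathcal A}w_c^2z_c^2+Cu^2/V.\tag{20}$$

If all modes in $\mathcal A$ are high, then

$$\Gamma(\mathcal A)=\sum_{\mathcal A}w_c^2z_c^2+O(u^2/V).\tag{21}$$

**Case $\beta>1$.** Here $w_c\propto e^{\beta\zeta_c}$. By Lemma 4, the total weight of $\{\zeta_c\le-A\}$ is arbitrarily small in probability when $A$ is large. These modes contribute at most $u$ times that weight to $\Gamma^{1/2}$. The other modes are high and have $z_c/u\to1$. Hence (21) gives

$$u^{-2}\sum_cw_cz_c^2\to1,\qquad u^{-2}\Gamma-\sum_cw_c^2\to0$$

in probability. By (18) and (19), $\sum_cw_c\delta_c=O_P(1)$. By Lemma 4, $\sum_cw_c^2\Rightarrow Q_\beta$. Substitution in (3) proves (i).

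**The normalizing sum for $\beta\le1$.** Let $\mathcal Z=\sum_ce^{\beta z_c^2/2}$, and take

$$g=e^{\beta z^2/2}\,1_{\{z\le u/2,\ \text{regular}\}}\le V^{1/4+o(1)}.$$

By Lemma 1 and (14), $ES(g)$ has order $Vu^q$ if $\beta=1$, and order $V$ if $\beta<1$. By (16), the variance of $S(g)$ is at most $V^{5/4+o(1)}$. So $S(g)/ES(g)\to1$ in probability.

For $\beta=1$ this gives, with probability tending to one,

$$\mathcal Z\ge Vu^q/C\asymp u^2e^{u^2/2}.\tag{22}$$

For $\beta<1$ we also have $E[\mathcal Z-S(g)]=o(V)$. Thus

$$E\mathcal Z\asymp V,\qquad\mathcal Z/E\mathcal Z\to1\ \text{in probability}.\tag{23}$$

**Case $\beta=1$.** By (22), $w_c\le Cu^{-2}e^{\zeta_c}$. Lemma 4 with $s=2$, together with (21), gives $\Gamma(\text{high modes})=O_P(u^{-2})$.

Every other mode has $w_c\le V^{-\eta}$. Their contribution tends to zero by (20) with $\epsilon<\eta$. Thus $\Gamma\to0$.

By Lemma 1(i),

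$$E\sum_{z_c\le2u}e^{z_c^2/2}|\delta_c-q|\le CVu^{q-1}.$$

Dividing by (22) gives $\sum_cw_c\delta_c=q+O_P(1/u)$. This proves (ii).

**Case $1/2<\beta<1$.** Set

$$s_V=\frac{(1-\beta)u^2e^{\beta u^2/2}}{E\mathcal Z}=V^{\beta-1+o(1)},\qquad\chi=u^{-2}e^{\beta\zeta}\big[(1-\beta)z^2-\delta\big].$$

By (20), (23) and Lemma 4 with $s=2\beta$,

$$\Gamma=O_P(V^{2\beta-2+2\epsilon})=o_P(s_V)$$

for small $\epsilon$. In view of (3) and (23), it remains to prove that $S(\chi)\Rightarrow(1-\beta)X_\beta$.

By (10), $ES(\chi)=0$. We may therefore split the modes into groups and center each group separately. Fix $A>0$. On $\{\zeta\le-A\}$ we have $|\chi|\le e^{\beta\zeta}(1+\delta/u^2)$. Also $[\chi]\le V^{1-\beta+o(1)}$, so the term $L^D[\chi]^2/V$ in (15) and (16) tends to zero.

1) *Regular modes that are not high.* Use $\delta^2\le V^{9(2-p)}\delta^p$ and Lemma 1(i). The expected sum of $\chi^2$ over this group is at most

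$$CV^{1+9(2-p)}e^{-\beta u^2}\int_0^{(1-\eta)u}(1+z)^qe^{(2\beta-1)z^2/2}dz\le V^{9(2-p)-(2\beta-1)\eta+o(1)}.$$

Choose $p$ close to 2, and then $\epsilon$ small. By (16), the variance of the group sum tends to zero.

2) *Regular high modes that are not flat and have $\zeta\le-A$.* Here $\delta\le C(1+\log^2V/u^2)\le Cu^2$, so $|\chi|\le Ce^{\beta\zeta}\le C$. By (15), (18) and Lemma 3, the variance is at most $Ce^{-(2\beta-1)A}+o(1)$.

3) *The other modes with $\zeta\le-A$.* These are irregular, or both flat and high, and they satisfy $|\chi|\le2\delta$. Apply Hölder's inequality with exponents $3$ and $3/2$. By (14), (17) and Lemma 1(i), the expected sum of $|\chi|$ is at most

$$CV^{-1}V^{2/3}+V^{-c_2/3+4\eta/3+o(1)}.$$

This tends to zero when $4\eta<c_2$.

4) *Modes with $\zeta>-A$.* Here

$$\big|\chi-(1-\beta)e^{\beta\zeta}\big|\le u^{-2}e^{\beta\zeta}(2|\zeta|+\delta).$$

By (18), the sum of these errors has mean $O(u^{-2})$. By Lemma 4, and dominated convergence for the mean, the centered group sum converges in law to

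$$(1-\beta)\Big(\sum_{\tau_j<e^A}\tau_j^{-\beta}-\frac{e^{(1-\beta)A}}{1-\beta}\Big).$$

Letting $V\to\infty$ and then $A\to\infty$ proves (iii). ∎

### E. Proof of Corollary 1

By Theorem 1, every limit point of $P(\Delta_n>0)$ lies between $P(\Delta>0)$ and $P(\Delta\ge0)$.

Given $\tau_2,\tau_3,\ldots$, the point $\tau_1$ is uniform on $(0,\tau_2)$. The variable $Q_\beta$ is a nonconstant rational function of $\tau_1^{-\beta}$, and it tends to one as $\tau_1\to0$. Hence $Q_\beta$ has no atoms, and $\mathcal P(\beta)>0$ for $\beta>1$. Theorem 2 and Proposition 2(ii) now give the formula for $\mathcal P$.

For $\beta=2$, the event $Q_2>2/3$ requires one weight $w$ to exceed $1/2$. By Proposition 2(i), this weight has density $\pi^{-1}w^{-3/2}(1-w)^{-1/2}$ on $(1/2,1)$. Thus $s=(1-w)/w$ has density $\pi^{-1}s^{-1/2}$ on $(0,1)$. Moreover

$$Q_2=\frac{1+s^2\tilde Q}{(1+s)^2},$$

with $\tilde Q$ independent of $s$. For $s<1$, this exceeds $2/3$ exactly when $s<\big(2+\sqrt{6-3\tilde Q}\big)^{-1}$. Therefore

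$$\mathcal P(2)=\frac2\pi\,Ef(\tilde Q),\qquad f(x)=\big(2+\sqrt{6-3x}\big)^{-1/2}.$$

The function $f$ is convex on $[0,1]$ and $E\tilde Q=1/3$. Hence

$$0.309<\frac2\pi f\Big(\frac13\Big)\le\mathcal P(2)\le\frac2\pi\cdot\frac{2f(0)+f(1)}3<0.312.\qquad∎$$
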